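# The Limits of Range Expansion Moves for Truncated Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Torr proposed an st-MINCUT based algorithm for random fields with truncated convex pairwise potentials. They stated multiplicative bounds of $2+\sqrt2$ for the truncated linear model and $O(\sqrt M)$ for the truncated quadratic model, where $M$ is the truncation factor. We show that the algorithm as printed has **no finite bound** for either model when $M>2$. One additional state per variable restores both guarantees.

We then prove two exact limits on further improvement. For the truncated linear model with integer $M\ge2$, we determine the best bound attainable by local search with a finite set of instance-independent, symmetric, chain-structured cut moves. It tends to $2+\sqrt2$, even if the cuts need not overestimate the energy. For intervals within which no truncation occurs, we also determine exactly which overestimates of the boundary edges a polynomial-time move can achieve, assuming the Unique Games Conjecture and P ≠ NP.

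## 1 Introduction

Consider a random field with edge set $\mathcal E$ and labels $\{0,\dots,h-1\}$. A truncated convex model gives a labelling $f$ the energy

$$Q(f)=\sum_a\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}w_{ab}\,\tau(f(a)-f(b)),\qquad \tau(t)=\min\{d(t),M\}.\tag{1}$$

The unary potentials $\theta_a$ and weights $w_{ab}$ are non-negative, and $d$ is symmetric and convex on the integers. Throughout, $d(0)=0$, $d(1)=1$ and $M\ge1$, so that $d(t)\ge|t|$. The linear model has $d(t)=|t|$ and the quadratic model has $d(t)=t^2$.

A move making algorithm repeatedly proposes a new labelling, and stops when no proposal lowers the energy. It has *multiplicative bound* $\sigma$ if, on every field and from every initial labelling, it stops at energy at most $\sigma\min Q$. We ask what bound the range expansion algorithm of Kumar and Torr [9] has, and how much a different design of its moves could gain.

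### 1.1 Related Work

The $\alpha$-expansion algorithm [1] offers one new label per move. Gupta and Tardos [4] offered an interval of labels and stated a bound of 4 for the linear model. Chekuri *et al.* [3] obtained $2+\sqrt2$ and $O(\sqrt M)$ by rounding a linear programming (LP) relaxation. Kumar and Torr [9] extended the interval moves in order to match these bounds (see also the journal version [10]). Our counterexamples concern the construction printed in [9], and we make no claim about other versions or implementations.

In work on higher-order models, Pansari and Kumar [13] use an overestimate in which every variable has a separate state for retaining its label. Its pairwise case is the repair that we use. Exactness at the current labelling is a familiar requirement for descent [5], but we know of no earlier observation that its failure in [9] destroys the guarantee.

The closest lower bounds are those of Kumar and Dokania [8], who relate the tight bounds of particular move making algorithms to those of particular rounding procedures. Our lower bound covers arbitrary label subsets, label orders and symmetric pairwise gadgets. Manokaran *et al.* [11] turn LP integrality gaps into Unique Games hardness for metric labelling. Our hardness result concerns a single move and uses a direct reduction.

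### 1.2 Our Results

- **The stated guarantees fail (section 2).** For $M>2$ and every interval length allowed in [9], the algorithm can stop at positive energy when the optimum is zero. From the suggested all-zero labelling, with intervals swept from left to right, its ratio can be arbitrarily close to $M$.
- **After repair, the linear bound is optimal (section 3).** For each integer $M\ge2$, we find the exact best bound $\beta(M)$ of *chain move algorithms*, defined in that section. Repaired range expansion with two interval lengths attains it, and $\beta(M)\to2+\sqrt2$.
- **The overestimate is computationally necessary (section 4).** For intervals of length $L$ with $d(L-1)\le M$, two minimum cuts achieve every boundary overestimate that is achievable in polynomial time. This assumes the Unique Games Conjecture and P ≠ NP. The first two results are unconditional.

## 2 Analysis of the Original Algorithm

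The algorithm of [9] fixes $L$ with $d(L)\ge M$. Given the current labelling $f$ and an interval $I=[i+1,i+L]$, it obtains a proposal $f'$ from a minimum cut, and accepts it if $Q(f')\le Q(f)$.

### 2.1 Graph Construction

Give each variable a *state* $x_a\in\{0,\dots,L\}$. State 0 retains $f(a)$, and state $x\ge1$ selects label $i+x$. For a function $e:\{1,\dots,L\}\to\mathbb R_{\ge0}$, let $Q_e(\mathbf x)$ be the sum of the unary potentials of the selected labels and of the terms $w_{ab}g_{ab}(x_a,x_b)$, where

$$g_{ab}(0,0)=\tau(f(a)-f(b)),\quad g_{ab}(x,0)=g_{ab}(0,x)=e(x),\quad g_{ab}(x,y)=d(x-y)\qquad(x,y\ge1).\tag{2}$$

**Lemma 1.** *The minimum cut of [9, §2.1] minimizes $Q_e$ for $e(x)=M+d(x)-1$, subject to $x_a\neq0$ whenever $f(a)\in I$.*

*Proof.* In state $x$, the first $x$ vertices of a variable's chain lie on the source side. The unary edges are exact, except that the source edge has infinite capacity when $f(a)\in I$. This gives the restriction.

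Consider two neighbours with weight $w$ and states $x,y$, and put $\kappa=wd(L)$. The edges of [9, eq. (6)] run in both directions and omit the pair of first vertices. If that pair were included, with capacity $w$, their contribution would telescope to

$$w[d(x-y)+d(L)]-\tfrac w2[d(x)+d(L-x)]-\tfrac w2[d(y)+d(L-y)].$$

The edges of [9, eq. (7)] cancel the second term when $x\ge1$ and the third when $y\ge1$. So for $x,y\ge1$ the cost is $wd(x-y)+\kappa$.

For $x\ge1$ and $y=0$, the omitted pair subtracts $w$, and the additional edges of [9, Fig. 2(b)–(d)] add $wM+\kappa/2$. The total is $w(M+d(x)-1)+\kappa$. For $x=y=0$, the auxiliary vertex contributes $w\tau(f(a)-f(b))+\kappa$. The constant $\kappa$ does not affect the minimizers. ∎

Suppose that two neighbours have labels $j$ and $j+1$, and that $I$ ends at $j$. Leaving them unchanged is charged $w(M+d(L)-1)$, although the true cost is $w$. The cut may avoid this charge by making a harmful change. The whole proposal can then be rejected, along with any improvement elsewhere.

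### 2.2 Counterexamples

**Theorem 1.** *Let $M>2$ and $d(L)\ge M$. The following hold for the algorithm of [9], however ties between minimum cuts are broken.*

*(a) There is a field consisting of $2L$ disjoint edges, with minimum energy 0, and a labelling of energy $2L$ that no interval changes.*

*(b) For every $\epsilon>0$ there is a forest on which the algorithm, started at the all-zero labelling and repeatedly sweeping all intervals from left to right, stops with ratio at least $M-\epsilon$.*

Here $L\ge2$ and $d(L)\ge L$, so we can fix $C$ with

$$\max\{L+1,M\}<C<M+d(L)-1.$$

Below, a variable is forbidden every label that is not listed for it. A sufficiently large finite unary potential has the same effect.

*Proof of (a).* Take $h=8L$. For each $(c,c')\in\{(2L,5L),(5L,2L)\}$ and each $j\in[c,c+L-1]$, create an edge $(a,b)$ of weight 1 with

$$\theta_a(j)=\theta_a(c')=0,\qquad\theta_b(j+1)=\theta_b(c')=0,\qquad\theta_b(j)=C.$$

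Call this a pair *at* $c$. Labelling each pair $(c',c')$ gives energy 0. Let $f$ label each pair $(j,j+1)$, so that $Q(f)=2L$.

If $I$ contains neither $2L$ nor $5L$, every available change raises the energy. Otherwise $I$ contains exactly one of them, say $c$, and its right end is some $j\in[c,c+L-1]$. In the corresponding pair, $a$ must take state $L$. The cut then charges $M+d(L)-1$ if $b$ stays and $C$ if $b$ moves to $j$, so $b$ moves.

The other $L-1$ pairs at $c$ cannot reach $c'$, and each costs at least 1. Thus $Q(f')\ge C+L-1>2L$, and the proposal is rejected. ∎

For example, the linear model with $M=L=3$ and $C=4.5$ gives a counterexample with twelve variables.

*Proof of (b).* Fix $1<w<w'<M$ and a large integer $S$. Let $c_s=4Ls$ and $h=c_{S+2}$. For $0\le s\le S$ and $1\le r\le L-1$, create a triple $(p,a,b)$ with $w_{pa}=1$ and $w_{ab}=w$. With $c=c_s$ and $j=c_{s+1}+r$, its unary potentials are given below. Blank entries are forbidden, and the three columns involving $c$ are omitted when $s=0$.

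| Label | $0$ | $c$ | $c+1$ | $c+2$ | $j$ | $j+1$ |
|---|---|---|---|---|---|---|
| $p$ | $H$ | $0$ | | $w'-1$ | $0$ | |
| $a$ | $H$ | | $0$ | | $0$ | |
| $b$ | $H$ | | $0$ | | $wC$ | $0$ |

The constant $H$ is so large that a variable leaves label 0 at its first opportunity.

Add an isolated variable with potential $H'(h-1-i)$ at label $i$, where $H'$ exceeds the largest possible total energy of the triples. It gains at least $H'$ at every step of the first sweep, so all proposals of that sweep are accepted. Afterwards it remains at $h-1$, at no cost.

*The first sweep.* A triple with $s\ge1$ evolves as follows.

1. When the right end reaches $c+1$, it becomes $(c,c+1,c+1)$, of energy 1. It stays there while $c\in I$.
2. At $I=[c+1,c+L]$, retaining the label of $p$ is charged $M$, and moving $p$ is charged $w'$. The triple becomes $(c+2,c+1,c+1)$, of energy $w'$.
3. No alternative is offered until the right end is $j$. Moving some but not all of the variables is then charged at least $M$, and moving all of them is charged $wC>M$. The triple stays.
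4. At right end $j+1$, it moves to $(j,j,j+1)$, of energy $w<w'$. It stays there for the rest of the sweep.

A triple with $s=0$ moves to $(j,j,j)$ and then to $(j,j,j+1)$.

*Later sweeps.* Every labelling of a triple other than $(j,j,j+1)$ and, for $s\ge1$, $(c,c+1,c+1)$ has energy above $w$. So a change can be accepted only if $I$ contains both $c_s$ and $c_s+1$ for some $1\le s\le S$. Such an interval ends at $c_s+r$ with $1\le r\le L-1$.

The triples with first index $s$ then gain less than $(L-1)w$ in total, and no others gain. As in (a), the cut moves $b$ to $j$ in the triple $(s-1,r)$, which loses $(C-1)w>Lw$. The proposal is rejected.

The final energy is $(L-1)(S+1)w$, while the optimum is at most $(L-1)(w+S)$. Take $w$ close to $M$ and $S$ large. ∎

## 3 The Best Bound for Chain Moves

Recall that a function $g$ on pairs of ordered states is *submodular* if $g(s,t)+g(s',t')\le g(s,t')+g(s',t)$ for $s\le s'$ and $t\le t'$. A sum of such functions and unary terms can be minimized by one st-MINCUT [6, 14].

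A *chain move* consists of states $1,\dots,K$, a map $\phi$ from states to labels, and a real-valued symmetric submodular function $g$. It proposes the labels $\phi(z_a)$, where $\mathbf z$ is any minimizer of

$$\sum_a\theta_a(\phi(z_a))+\sum_{(a,b)\in\mathcal E}w_{ab}\,g(z_a,z_b).\tag{3}$$

The map $\phi$ may omit, repeat and reorder labels. We assume no relation between $g$ and $\tau$.

A *chain move algorithm* is a move making algorithm that never accepts an increase in energy, and whose proposals at the all-zero labelling come from a finite set of chain moves. This set may depend on $h$ and $M$, but not otherwise on the field. Proposals at other labellings are unrestricted. The class includes $\alpha$-expansion, $\alpha\beta$-swap, range swap and range expansion with any interval lengths, and all combinations of them.

**Theorem 2.** *Consider the truncated linear model with integer $M\ge2$. Let $\Lambda$ be the positive integer with $\Lambda(\Lambda-1)\le2M(M-1)<\Lambda(\Lambda+1)$. The best multiplicative bound of a chain move algorithm, over fields with any number of labels, is exactly*

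$$\beta(M)=2+\frac{4\Lambda(M-1)}{\Lambda(\Lambda+1)+2M(M-1)}.$$

For example, $\beta(2)=2.8$ and $\beta(3)=3$. The denominator exceeds $\Lambda^2+2(M-1)^2\ge2\sqrt2\Lambda(M-1)$, so $\beta(M)<2+\sqrt2$. Since $\Lambda/M\to\sqrt2$, the limit is $2+\sqrt2$.

Both halves of the proof use the quantities

$$A_\ell=2+\frac{2(M-1)}\ell,\qquad B_\ell=2+\frac{\ell-1}M,\qquad\alpha=\frac{\Lambda(\Lambda+1)}{\Lambda(\Lambda+1)+2M(M-1)}\in(0,1).$$

The expression $\alpha A_\ell+(1-\alpha)B_\ell$ is convex in $\ell$ and equals $\beta=\beta(M)$ at both $\Lambda$ and $\Lambda+1$. Therefore

$$\alpha A_\ell+(1-\alpha)B_\ell\ge\beta\qquad\text{for all integers }\ell\ge1.\tag{4}$$

### 3.1 Properties of the Repaired Algorithm

Following [13], minimize $Q_e$ with $e(x)=M+d(x-1)$, and allow state 0 for **every** variable. Use every interval of length $L$ that meets the label set, omitting states whose labels do not exist.

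Submodularity of (2) can be checked on adjacent states. It follows from the convexity of $d$, the identity $e(x+1)-e(x)=d(x)-d(x-1)$, and $g_{ab}(0,0)\le2M$. Moreover, $Q_e$ is an upper bound on the energy. So at a final labelling $f$ we have $\min Q_e\ge Q(f)$ for every interval.

The interval averaging argument of [4, 9] now applies. Let $f^*$ be optimal and let $V_I=\{a:f^*(a)\in I\}$. Evaluate $Q_e$ with the variables of $V_I$ moved to $f^*$ and all others in state 0. The terms not involving $V_I$ equal the corresponding terms of $Q(f)$, and cancel. This is the step that the restriction in Lemma 1 prevents.

Each variable belongs to $L$ of the sets $V_I$, and each edge meets at least $L$ of them. Summing over $I$ and dividing by $L$ gives

$$Q(f)\le\sum_a\theta_a(f^*(a))+\sum_{(a,b)\in\mathcal E}w_{ab}\,\Phi_L(|f^*(a)-f^*(b)|),\tag{5}$$

where

$$\Phi_L(t)=\frac1L\Big[\max\{L-t,0\}\,d(t)+\sum_{x=1}^{\min\{t,L\}}\big(2M+d(x-1)+d(L-x)\big)\Big].$$

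**Linear model.** Here $\Phi_L(t)=t(2L+2M-1-t)/L$ for $t\le L$. This increases up to $t=L$, after which $\Phi_L$ is constant. Hence $\Phi_L(t)\le\min\{tA_L,MB_L\}$.

Run the algorithm with both lengths $\Lambda$ and $\Lambda+1$. We have $A_\Lambda\ge B_\Lambda$ and $A_{\Lambda+1}<B_{\Lambda+1}$, so some mixture of the two lengths gives $A$ and $B$ the same mean. That mean is $\beta$, because (4) is an equality at both lengths. The same mixture of the inequalities (5) gives $Q(f)\le\beta Q(f^*)$. This proves the upper bound of Theorem 2.

**Quadratic model.** For $L=\lceil\sqrt M\rceil$, each summand in $\Phi_L$ is at most $3M$. Hence $\Phi_L(t)\le(1+3\sqrt M)\tau(t)$, which restores the other guarantee of [9].

### 3.2 Construction of the Random Field

We turn to the lower bound. Fix a chain move algorithm and $0<\epsilon<1$. Take $N$ large and $h=M+N$, and put

$$u=\beta-2\epsilon,\qquad\omega=\frac{2(1-\alpha)}{MN}.$$

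Let $K$ bound the number of states of the algorithm's moves for this $h$, and let $n=hK^2(M+1)$.

**Main variables.** For each $x\in[M,h-1]$, a variable $v_x$ pays $u$ for label 0 and nothing for label $x$. An anchor $o$ pays nothing for label 0. All other labels cost these variables $H=uN+2$.

**Links.** *Short links* of weight $\alpha$ form the cycle $o,v_M,\dots,v_{h-1},o$. A *long link* of weight $\omega$ joins every two of the $v_x$. Each link is a path with $2n$ inner variables, and all its edges carry the weight of the link.

**Cells.** Divide the inner variables of each link into $n$ consecutive pairs, called cells. The $t$-th cell has colour $j=t\bmod h$. Its first variable pays $\eta$ if it has label $j$, and its second pays $\eta$ unless it has label $j$. So a cell is free exactly when the label changes to its colour inside it, and it costs $\eta$ when its two labels agree.

Let $\Gamma$ be $\eta$ times the total number of cells. Choose $\eta>0$ so that $\Gamma<\min\{\alpha,\omega,\epsilon\}$.

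**Twins.** Join each variable above to its own twin, which has zero unary potentials, by an edge of large weight $W\ge1$.

The all-zero labelling has energy $Q_0=uN+\Gamma$. For comparison, give $v_x$ label $x$ and $o$ label 0, let each link copy one of its ends, and let each twin copy its partner. This costs at most

$$\alpha(N-1+2M)+\omega M\tbinom N2+\Gamma\le N+2M+1.$$

It therefore suffices to show that every proposal at the all-zero labelling is either all-zero or has energy above $Q_0$. Theorem 2 then follows by letting $N\to\infty$ and $\epsilon\to0$.

### 3.3 Properties of the Random Field

Fix one move, a minimizer $\mathbf z$ of (3), and its proposal $f$. Subtract a constant from $g$ so that $\min_sg(s,s)=0$, and let $Z=\{s:g(s,s)=0\}$. Symmetry and submodularity give

$$g(s,s')\ge\tfrac12[g(s,s)+g(s',s')]\ge0,\qquad g(s,s'')\ge g(s,s')+g(s',s'')\quad(s<s'<s'',\ s'\in Z).\tag{6}$$

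A variable in a state $s\notin Z$ pays at least $Wg(s,s)/2$ on its twin edge. In contrast, a constant state in $Z$ has a total cost independent of $W$. There are finitely many moves, so one sufficiently large $W$ forces all states into $Z$ for each of them.

A twin can copy any state of $Z$ for free. Consequently the states of the other variables minimize (3), with the twin edges removed, among all assignments with values in $Z$.

Place $Z$ on the real line in its given order, with consecutive states $s,s'$ at distance $\tau(\phi(s)-\phi(s'))$. Write $D$ for the resulting distance. By the triangle inequality for $\tau$,

$$\tau(\phi(s)-\phi(s'))\le D(s,s')\le KM.\tag{7}$$

The next lemma shows that the *true* energy of the proposal pays for this distance, whatever $g$ is.

**Lemma 2.** *If the ends of a link have states $z,z'$, then the sum of $\tau(f(a)-f(b))$ over its edges is at least $D(z,z')$.*

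*Proof.* Let the label change $k$ times along the link. If $k\ge KM$, the claim follows from (7). Otherwise it suffices to show that $D(s,s')=\tau(\phi(s)-\phi(s'))$ for the states $s,s'$ of each edge.

Suppose that this fails on some edge. Then the label changes at least twice as one walks through $Z$ from $s$ to $s'$. Insert this walk into the link's sequence of states. Next, erase loops within each maximal run of equal labels, so that no state occurs twice in a run.

By (6), neither operation increases the total $g$-cost. The new sequence has the same end states and has $k'$ label changes, where $k<k'\le k+K$. Its length is at most $K(k'+1)\le K^2(M+1)$.

Lay this sequence along the link, repeating states as needed, which is free. Make each transition inside the next unused cell whose colour is the label of the new state. Each transition uses up at most $h$ cells, so $n$ cells suffice. The cells now cost $\eta(n-k')$, whereas before they cost at least $\eta(n-k)$. This contradicts minimality. ∎

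If a main variable pays $H$, then $Q(f)>Q_0$, so assume that none does. Let $m$ be the number of *moved* variables, namely those $v_x$ with label $x$. The other main variables, including $o$, have label 0. If $P$ is the pairwise energy of $f$, then

$$Q(f)-Q_0\ge P-um-\Gamma.$$

If $m=0$, then since the field is connected, either $f$ is all-zero or $P\ge\min\{\alpha,\omega\}>\Gamma$. If $m\ge1$, it suffices to prove $P\ge(\beta-\epsilon)m$.

Position each main variable on the line according to its state. By (7), moved variables are at distance at least 1 from each other, and at least $M$ from all unmoved ones. Put $\delta=\epsilon/\beta$.

*Case $m\ge\delta N$.* By Lemma 2, the long links between moved variables cost at least $\omega(m^3-m)/6$. This exceeds $\beta m$ once $N$ is large in terms of $M$ and $\epsilon$.

*Case $m<\delta N$.* Group the moved variables by their nearest unmoved position, breaking ties to the left, and by the side of it on which they lie. In a group of size $\ell$, the $k$-th closest member is at distance at least $M+k-1$ from that position, and hence from every unmoved variable.

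The segment from that position to the farthest member has length at least $M+\ell-1$, and the segments of different groups have disjoint interiors. The cycle of short links visits every main variable, so it traverses each segment at least twice. Each moved variable also has at least $(1-\delta)N$ long links to unmoved ones. By Lemma 2 and (4),

$$\begin{aligned}P&\ge\sum_{\text{groups}}\Big[2\alpha(M+\ell-1)+(1-\delta)N\omega\Big(\ell M+\tbinom\ell2\Big)\Big]\\&\ge(1-\delta)\sum_{\text{groups}}\ell\,[\alpha A_\ell+(1-\alpha)B_\ell]\ \ge\ (\beta-\epsilon)m.\end{aligned}$$

This completes the proof of Theorem 2. ∎

## 4 The Best Move in Polynomial Time

Kumar and Torr point out that their cut need not find the best labelling in the move space. We now ask whether any efficient method could charge less for the boundary edges, which have exactly one end in state 0.

Say that a routine *achieves* $e$ if, for every field, current labelling and interval of length $L$, it returns a labelling of the move space with energy at most $\min Q_e$. Here state 0 is allowed for all variables.

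A unique game is a graph $(V,E)$ with a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ on each edge. An assignment $(k_v)$ satisfies the edge if $\pi_{uv}(k_u)=k_v$. The Unique Games Conjecture [7] states that for every $\epsilon>0$ there is an $R$ for which it is NP-hard to distinguish games where a $1-\epsilon$ fraction of the edges can be satisfied from games where at most an $\epsilon$ fraction can. A proof was recently announced [12]. We keep the conjecture as an explicit hypothesis.

**Theorem 3.** *Fix rational $d$, $M$ and $e$, and $L\ge2$ with $d(L-1)\le M$. If there is a $p\in[0,1]$ with*

$$e(x)\ge M+p\,d(x-1)+(1-p)\,d(L-x)\qquad\text{for all }1\le x\le L,\tag{8}$$

*then two minimum cuts achieve $e$. Otherwise, assuming the Unique Games Conjecture, achieving $e$ is NP-hard.*

The cut of §3.1 achieves the right side of (8) for $p=1$, and its mirror image does so for $p=0$. Since $Q_e$ is affine and non-decreasing in $e$, the better of the two proposals achieves every $e$ satisfying (8).

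Now suppose that (8) fails for every $p$. By the minimax theorem there is a distribution $\nu$ on $\{1,\dots,L\}$, which we may take to be rational, such that

$$\gamma:=M+\Delta-\mathbb E_\nu e(x)>0,\qquad\text{where }\Delta=\min\{\mathbb E_\nu d(x-1),\ \mathbb E_\nu d(L-x)\}.$$

The reduction uses long codes, as in [11], and the pivotal coordinate of a random order, which underlies the Shapley values used in [2].

### 4.1 Construction of the Random Field

Let the current labelling be all-zero, and place the interval at distance at least $M$ from label 0. The true pairwise cost $c(x,y)$ of two states is then $M$ if exactly one of them is 0, and $d(x-y)$ otherwise. We may use negative unary terms, since adding constants shifts $Q$ and $Q_e$ equally.

Given a unique game, create a variable for each vertex $v$ and each vector $y\in\{0,\dots,L\}^R$ with at most one zero. Write $F_v(y)$ for its state, and let $\rho_v=\deg(v)/(2|E|)$. Let $r_k$ be the vector with 0 in coordinate $k$ and 1 elsewhere, and put $T_v=\{k:F_v(r_k)=0\}$. The energy has four parts.

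**Hard constraints.** A large unary penalty requires $F_v(y)$ to be one of the entries of $y$. Whenever $y'$ is obtained from $y$ by raising one coordinate from $t\ge1$ to $t+1$, we also add, with large weight, the term

$$c(F_v(y),F_v(y'))+\psi_t(F_v(y))-\psi_t(F_v(y')).$$

Here $\psi_t(t)=-\frac12$, $\psi_t(t+1)=\frac12$, and $\psi_t=0$ elsewhere. The term vanishes if the two states are equal or are $(t,t+1)$. Otherwise it is at least $\frac12$.

**Boundary terms.** For an ordering $\sigma$ of the coordinates, let $y^{\sigma,k,x}$ have $x$ in coordinate $k$, $L$ in the coordinates before $k$, and 1 in those after it. With $\sigma$ uniform and $x\sim\nu$ independent, add

$$\sum_v\rho_v\sum_k\mathbb E_{\sigma,x}\Big[c\big(F_v(y^{\sigma,k,x}),F_v(y^{\sigma,k,0})\big)-M\cdot\mathbf 1\{F_v(y^{\sigma,k,0})=0\}\Big].$$

**Size terms.** Add $\lambda\sum_v\rho_v|T_v|$, where $\lambda=\gamma/4$.

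**Consistency terms.** Add

$$\frac{\Delta}{M|E|}\sum_{(u,v)\in E}\sum_kc\big(F_u(r_k),F_v(r_{\pi_{uv}(k)})\big).$$

All terms are unary potentials or edges of non-negative weight. For fixed $R$, the field has polynomial size.

### 4.2 Properties of the Random Field

**Completeness.** Suppose that $(k_v)$ satisfies a $1-\epsilon$ fraction of the edges. Set $F_v(y)=y_{k_v}$ and evaluate $Q_e$. The hard constraints cost nothing. In the boundary terms only $k=k_v$ contributes, giving $\mathbb E_\nu e(x)-M=\Delta-\gamma$. The size terms give $\lambda$, and the consistency terms give at most $2\epsilon\Delta e(1)/M$. For small $\epsilon$,

$$\min Q_e\le\Delta-\gamma/2.$$

**Soundness.** Suppose that no assignment satisfies more than an $\epsilon$ fraction of the edges. Consider the true energy $Q(F)$ of any choice of states. With sufficiently large hard weights, violating a hard constraint gives $Q(F)\ge\Delta$, so assume that they all hold. Every boundary term is then non-negative. If $\Delta=0$ this already gives $Q(F)\ge\Delta$, so let $\Delta>0$.

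We claim that if $T_v$ is empty, the boundary terms of $v$ cost at least $\rho_v\Delta$. The vectors with a zero in coordinate $k$ are connected to $r_k$ by hard constraints, so none of them has state 0. Hence $F_v(y^{\sigma,k,0})\in\{1,L\}$ for all $\sigma$ and $k$.

Fix $\sigma$, and raise the coordinates from 1 to $L$ one after another in that order. The state starts at 1, ends at $L$, and belongs to $\{1,L\}$ after each coordinate is completed. So for some $k$ it goes from 1 to $L$ while coordinate $k$ is raised. It rises by at most one per unit step, which forces $F_v(y^{\sigma,k,x})=x$ for all $x$. This $k$ contributes either $\mathbb E_\nu d(x-1)$ or $\mathbb E_\nu d(L-x)$, proving the claim.

If $|T_v|\ge\Delta/\lambda$, the size term of $v$ also costs at least $\rho_v\Delta$. In either case, we can assign $\Delta/(2|E|)$ of the cost of $v$ to each incident game edge. An edge with $\pi_{uv}(T_u)\ne T_v$ pays at least $\Delta/|E|$ through its consistency terms. Thus every game edge accounts for at least $\Delta/|E|$, unless

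$$\pi_{uv}(T_u)=T_v\quad\text{and}\quad1\le|T_v|<\Delta/\lambda.$$

Choosing $k_v$ uniformly from each non-empty $T_v$ satisfies each such exceptional edge with probability at least $\lambda/\Delta$. The exceptional edges therefore form a fraction at most $\epsilon\Delta/\lambda$. For small $\epsilon$,

$$Q(F)\ge\Delta-\epsilon\Delta^2/\lambda>\Delta-\gamma/2.$$

The energy returned by a routine achieving $e$ thus distinguishes the two kinds of game. This proves Theorem 3. ∎

## 5 Discussion

The guarantees stated in [9] fail for the printed graph, and hold once every variable has a separate state for retaining its label. For the linear model, the repaired algorithm with two interval lengths is optimal among chain move algorithms. Within the range of Theorem 3, and under its complexity assumptions, the boundary charge $M+d(x-1)$ cannot be lowered at even one position by any polynomial-time method.

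These results have limits. Theorem 2 does not cover LP rounding, fusion with instance-dependent proposals, or methods that perform several cuts before testing the energy. We prove no analogue of it for the quadratic model. Theorem 3 covers $L=\lceil\sqrt M\rceil$ in the quadratic model and $L\le M+1$ in the linear model. We leave open the exact threshold for longer intervals.
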